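# Noisy Mixtures of Experts with Bounded Errors: Exact Minimax Rates without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-supervised noisy mixture of experts model of Kwon, Mukherjee and Bien, the cluster of a covariate vector is a noisy indicator of the linear expert that generates the response. Their near-parametric guarantee requires bounded errors and widely separated intercepts. We find the exact cost of removing the separation.

We fix the dimension and the number $K$ of experts, and we bound the parameters. The experts share a known error density, equal to $(1-u^2)^{\kappa-1}$ times a smooth, even, positive function on $(-1,1)$. When every cluster sends a fixed majority of its points to its own expert, the minimax rate from $n$ labels is $n^{-1/a}$, where
$$a=\max\{\min(\kappa,2K),\ \min(2\kappa-1,2K-4)\}.$$
For at most two values of $\kappa$, $n$ is replaced by $n\log n$. The amount of unlabeled data does not affect the rate. With four or more experts, the parametric rate is attainable without separation exactly when $\kappa\le 3/2$. We also obtain the exact rate for arbitrary unknown gates and, whenever the rate is slower than parametric, its exact dependence on small separations.

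## 1 Introduction

Two features of the data can help to tell apart the experts in a mixture of experts (MoE) model (Jacobs et al., 1991): (i) different experts may dominate different regions of the covariate space, and (ii) if the errors are bounded, each expert leaves two edges in the distribution of the response. This paper measures what these features are worth when the experts may be arbitrarily close.

Kwon, Mukherjee and Bien (2024), henceforth KMB, formalize (i) in their *noisy MoE* model. The covariates form Gaussian clusters, and an unknown transition matrix connects clusters to experts. KMB learn the clusters from unlabeled data and run least trimmed squares within each cluster. Their Theorem 1 gives the rate $(n/\log n)^{-1/2}$ if the errors are bounded, each cluster has a majority expert, and the intercepts are far apart. Their Lemma 2 states a lower bound of order $n^{-1/2}$. They also ask what happens when the transitions depend on the covariates.

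Sharp rates for colliding components are known for smooth mixtures, where the worst case for $K$ components is $n^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). The information in an edge is well understood for a single component (Ibragimov and Has'minskii, 1981; Smith, 1994). The setting of KMB involves both effects, and they interact, because the edge of one expert may lie inside the support of another.

We resolve this interaction for a known error density, common to all experts, that behaves like $t^{\kappa-1}$ at distance $t$ from its endpoints. With fixed dimension, bounded parameters and a majority expert in each cluster, we show that the minimax rate is $n^{-1/a}$ with
$$a=\max\{\min(\kappa,2K),\ \min(2\kappa-1,2K-4)\}.\tag{1}$$
At the critical values of $\kappa$ there is a logarithmic factor, which we also determine. For $K\ge4$, the rate is $n^{-1}$ for uniform errors, $n^{-1/2}$ for semicircle errors and $n^{-1/3}$ for Epanechnikov errors. Thus no estimator can extend the guarantee of KMB to unseparated experts with Epanechnikov errors, however small the positive transition noise is.

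The second term in (1) comes from a configuration in which only $K-2$ experts collide. The other two stay at a fixed distance, where their supports cover the edges of the colliding group.

Our estimator also handles arbitrary unknown gates, provided each expert has probability bounded below. For this larger model we again find the exact rate. It equals the noisy MoE rate whenever $\kappa<K-3/2$. In both models, any fixed positive separation gives error $O(n^{-1/2})$ from the labeled data alone.

Section 2 specifies the model and Section 3 the estimator. Section 4 states and explains the results. Section 5 discusses related methods, and Section 6 discusses limitations. The appendix contains the proofs.

## 2 Model

Fix $K\ge2$ and $p\ge1$. Write $\bar x=(1,x^T)^T$, and let $\theta_k\in\mathbb R^{p+1}$ contain the intercept and slopes of expert $k$. The model is
$$Y=\theta_Z^T\bar X+\epsilon,\qquad X\mid(\tilde Z=j)\sim N(\mu_j,\Sigma_j),\qquad \mathrm P(\tilde Z=j)=w_j.\tag{2}$$
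The variables $Z,\tilde Z\in\{1,\dots,K\}$ are latent, and $\epsilon$ is independent of $(X,Z,\tilde Z)$. We observe $n$ independent copies of $(X,Y)$ and $N-n\ge0$ further independent copies of $X$. Fix $\kappa>0$, $L\ge K$ and $\delta\in(0,1/2)$.

**Assumption 1.** The error has the known density $f(u)=(1-u^2)^{\kappa-1}f_0(u)$ on $(-1,1)$, where $f_0$ is even, positive and $C^\infty$ on $[-1,1]$.

**Assumption 2.** For all indices, $\|\theta_k\|\le L$, $\|\mu_j\|\le L$, $w_j\ge1/L$ and $L^{-1}I\preceq\Sigma_j\preceq LI$. For $j\ne l$, $\|\mu_j-\mu_l\|+\|\Sigma_j-\Sigma_l\|\ge1/L$.

**Assumption 3.** $X$ and $Z$ are independent given $\tilde Z$. The transition probabilities $\pi_{k|j}=\mathrm P(Z=k\mid\tilde Z=j)$ satisfy $\pi_{j|j}\ge1-\delta$ for every $j$.

The uniform, semicircle and Epanechnikov laws satisfy Assumption 1 with $\kappa=1$, $3/2$ and $2$. Assumption 2 allows the clusters to overlap heavily. Assumption 3 is the transition model of KMB.

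Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. Let $\mathcal G\supset\mathcal P$ be the class satisfying Assumptions 1–2 and $\min_k\mathrm P(Z=k)\ge1/(2L)$. In $\mathcal G$, the gate $\mathrm P(Z=k\mid X=x)$ is otherwise an arbitrary measurable function.

On $\mathcal P$ we use the loss
$$\ell(\hat\theta,\theta)=\min_\sigma\max_k\|\hat\theta_{\sigma(k)}-\theta_k\|,$$
where $\sigma$ ranges over permutations. On $\mathcal G$, the multiplicities of coinciding experts are not identifiable, so $\ell$ denotes the Hausdorff distance between the two sets of experts. The Hausdorff distance is the smaller loss, and all our lower bounds hold for it.

For $\mathcal C\in\{\mathcal P,\mathcal G\}$ and $0\le\Delta\le1/(32K)$, let $\mathcal C_\Delta$ be the subclass with $\min_{k\ne l}\|\theta_k-\theta_l\|\ge\Delta$. The minimax risk is
$$\mathcal R(\mathcal C,\Delta)=\inf_{\hat\theta}\sup_{\mathcal C_\Delta}\mathrm E\,\ell(\hat\theta,\theta).$$
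To treat both classes together, put
$$d(m)=m\ \text{ for }\mathcal P,\qquad d(m)=2m-1\ \text{ for }\mathcal G.$$
This will be the highest order of moment needed to resolve $m$ nearby experts.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $K,p,L,\delta$ and $f$. We assume that $n$ exceeds such a constant.

## 3 Algorithm

The estimator repeatedly halves the error of a pilot estimate, using fresh labeled data in each round. It does not use the unlabeled data.

> **Algorithm 1.** Start with the pilot $\xi=(0,\dots,0)$. For $h=L/2,L/4,\dots$:
>
> 1. Around each pilot expert, choose a window that isolates a group of experts.
> 2. Estimate the moments of the experts in each window.
> 3. Replace $\xi$ by the experts of a nearby model that fits these moments.

Appendix C specifies the number of rounds and their sample sizes.

### 3.1 Estimation of Local Moments

Put $\nu=\max(\kappa,2\kappa-1)$. The first lemma removes the error from a test function of width $D$. The variance is smaller when no expert lies far below the window.

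**Lemma 1.** Fix $\varphi\in C_c^\infty(\mathbb R)$ and a constant $C_0$. For $0<D\le W\le C_0$, there is a function $g=g_{\varphi,D,W}$ such that $\mathrm E\,g(t+\epsilon)=\varphi(t/D)$ for all $t$, and
$$\mathrm E\,g(t+\epsilon)^2\lesssim V(D,W):=W^{-\kappa}(W/D)^{\nu}\qquad\text{for }t\ge-C_0W.\tag{3}$$

We apply this on small cubes of covariate values. Given a constant $B\geq 1$, call a cube $Q$ *good* for a finite set $S\subset\mathbb R^{p+1}$ if
$$|(v-v')^T\bar x|\ge\|v-v'\|/B\qquad\text{for all }v,v'\in S,\ x\in Q.$$
The order of the values $v^T\bar x$, $v\in S$, is constant on a good cube.

**Lemma 2.** There are a constant $B$ and a fixed finite family $\mathcal Q$ of cubes in $\{\|\bar x\|\le B\}$ with the following property. For any set $S$ of at most $3K$ points, and any covariate law in Assumption 2, the cubes that are good for $S$ cover probability at least $1-1/(4L)$.

Fix $h\le L/2$ and a pilot $\xi=(\xi_1,\dots,\xi_K)$ with $\|\xi_l\|\le L$. Define
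$$b=\max(h,\Delta),\qquad \mathcal N=\{\text{models in }\mathcal C_\Delta:\ \ell(\theta,\xi)\le2h\}.$$
Consider a cube $Q\in\mathcal Q$ that is good for $\xi$, and a pilot point $\xi_*$. Let $R_-$ be the largest distance $\|\xi_l-\xi_*\|$ among pilot points whose values lie below that of $\xi_*$ on $Q$. Define $R_+$ likewise for those above. An empty maximum is zero. We may assume $R_-\le R_+$, since otherwise we reverse the sign of the residual $Y-\xi_*^T\bar X$ and use the symmetry of $f$.

Let $M=4B^2$ and $C_0=2LM^K$. Call $D\in[2b,C_0]$ *admissible* if no distance $\|\xi_l-\xi_*\|$ lies in $(D,MD)$. For an admissible $D$, put
$$W=\max(D,R_-),\qquad m=K-\mathbb 1\{D<R_-\}-\mathbb 1\{D<R_+\}.$$

For a model in $\mathcal N$, write $t_l(x)=(\theta_l-\xi_*)^T\bar x$. Each expert is within $2h\le D$ of a pilot point. It is therefore of exactly one of two types:

- *near*, with $\|\theta_l-\xi_*\|\le2D$ and $|t_l|\le2BD$ on $Q$;
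- *far*, with $|t_l|\ge MD/B-BD=3BD$ on $Q$.

Each pilot point also has an expert within $2h$. Hence $D<R_\pm$ forces a far expert on the corresponding side, and at most $m$ experts are near. Moreover, every expert satisfies $t_l\ge-B(R_-+D)\ge-C_0W$ on $Q$.

Take a smooth $\chi$ that equals one on $[-2B,2B]$ and vanishes outside $(-3B,3B)$. Let $g_r$ be given by Lemma 1 for $\varphi(t)=t^r\chi(t)$. Our statistics are
$$T_\alpha=\mathbb 1_Q(X)X^\alpha,\qquad T_{r,\alpha}=T_\alpha\,g_r(Y-\xi_*^T\bar X),\tag{4}$$
for $0\le r\le d(m)$ and multi-indices $|\alpha|\le M_0$. The constant $M_0\ge2K$ is fixed in Appendix B. Throughout $\mathcal N$,
$$\mathrm E\,T_{r,\alpha}=\mathrm E\big[T_\alpha\,\mathbb 1\{Z\text{ is near}\}\,(t_Z(X)/D)^r\big],\qquad \mathrm E\,T_{r,\alpha}^2\lesssim V(D,W).\tag{5}$$

### 3.2 Estimation of Experts

For each pair $(Q,\xi_*)$, choose $D$ and the statistics as in Lemma 4 below. Set the tolerance
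$$\eta=c_1\,(h/b)\,(b/D)^{d(m)},\tag{6}$$
where $c_1$ is the constant in Lemma 3. Estimate the mean of each statistic by a median of block means. Then select a model in $\mathcal N$ whose means are within $\eta/3$ of the estimates, for all pairs $(Q,\xi_*)$. Its experts form the next pilot. If there is no such model, keep $\xi$.

To make the selection measurable, we take the first qualifying model from a countable subset of $\mathcal N$ whose mean vectors are dense.

## 4 Theory

For either class, define
$$a=\max\big\{\min(\kappa,2d(K)),\ \min(2\kappa-1,2d(K-2))\big\}.\tag{7}$$
Call $\kappa$ *critical* if $\kappa=2d(K)$, or if $K\ge3$ and $2\kappa-1=2d(K-2)$. Put
$$\big(\omega(b),\,\rho_n\big)=\begin{cases}\big(b^a,\ n^{-1/a}\big),&\kappa\text{ not critical},\\[2pt] \big(b^a\log(2+1/b),\ (n\log n)^{-1/a}\big),&\kappa\text{ critical}.\end{cases}\tag{8}$$
In both cases $n\,\omega(\rho_n)\asymp1$.

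**Theorem 1.** Under Assumptions 1–3, uniformly in $N\ge n$,
$$\mathcal R(\mathcal P,0)\asymp\rho_n,\qquad a=\max\{\min(\kappa,2K),\ \min(2\kappa-1,2K-4)\}.$$
The critical values are $\kappa=2K$ and, for $K\ge3$, $\kappa=K-3/2$. The lower bound holds for each fixed covariate law in Assumption 2, even if that law is known and every $\tilde Z_i$ is revealed.

Solving $a\le2$ shows when separation can be dropped.

**Corollary 1.** Under Assumptions 1–3, the rate $n^{-1/2}$ is attainable without separation if and only if $\kappa\le3/2$ for $K\ge4$, or $\kappa\le2$ for $K\in\{2,3\}$. In all other cases every estimator loses a power of $n$.

**Remark.** If $a<2$, the minimax rate is faster than $n^{-1/2}$. The parametric lower bound of KMB should therefore be read as a statement about regular error laws.

### 4.1 Overview of the Proof of Theorem 1

The upper bound rests on two lemmas, valid for both classes. The first says that local moments detect every error larger than $h$.

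**Lemma 3.** There is a constant $c_1>0$ with the following property. If two models in $\mathcal N$ satisfy $\ell(\theta,\theta')>h$, then there is a pair $(Q,\xi_*)$ such that, for every admissible $D$, the means of one of the statistics (4) differ by at least the tolerance $\eta$ in (6).

The second says that some window always has enough signal relative to its variance. Write $\omega_\Delta(h)=(h/b)^2\omega(b)$, where $b=\max(h,\Delta)$.

**Lemma 4.** For each pair $(Q,\xi_*)$, one can choose an admissible $D$ and statistics with the same means as (4), whose second moments are $\lesssim\eta^2/\omega_\Delta(h)$ throughout $\mathcal N$.

For critical $\kappa$, these statistics may be averages over many window widths. Together, the lemmas show that a round of Algorithm 1 needs about $1/\omega_\Delta(h)$ labels. The lower bound constructs two models at distance of order $b$ whose squared Hellinger distance is $O(\omega(b))$.

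### 4.2 Explanation of the Main Result

Suppose that $m$ experts lie within distance $b$ of each other. We can move them and adjust the transitions so that, in every cluster, their moments below order $d(m)$ stay fixed. The interior of the error density then carries information of order $b^{2d(m)}$ per observation.

Near an edge, the density changes by about $b^{\kappa-1}$ on an interval of length $b$. If nothing else has mass there, the edge carries information $b^\kappa$. If $\kappa>1$ and another expert covers the edge, the information falls to $b^{2\kappa-1}$. Since all supports have equal length, covering both edges takes two experts.

The worst case therefore uses either $K$ colliding experts with exposed edges, or $K-2$ with covered edges. For $K\ge3$, Theorem 1 has five regimes.

| Range of $\kappa$ | $a$ | Colliding experts | Main source of information |
|---|---|---|---|
| $(0,\,1]$ | $\kappa$ | $K$ | exposed edges |
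| $[1,\,K-3/2]$ | $2\kappa-1$ | $K-2$ | covered edges |
| $[K-3/2,\,2K-4]$ | $2K-4$ | $K-2$ | interior |
| $[2K-4,\,2K]$ | $\kappa$ | $K$ | exposed edges |
| $[2K,\,\infty)$ | $2K$ | $K$ | interior |

### 4.3 Further Results

We next remove both the majority condition and the conditional independence.

**Theorem 2.** For the class $\mathcal G$ of arbitrary gates, with Hausdorff loss and uniformly in $N\ge n$,
$$\mathcal R(\mathcal G,0)\asymp\rho_n,\qquad a=\max\{\min(\kappa,4K-2),\ \min(2\kappa-1,4K-10)\}.$$
The critical values are $\kappa=4K-2$ and, for $K\ge3$, $\kappa=2K-9/2$. The same rate is minimax for the locations of a univariate $K$-component mixture with kernel $f$, locations in $[-L,L]$ and weights at least $1/(2L)$.

Thus Assumption 3 does not improve the rate when $\kappa<K-3/2$. When $\kappa>4K-2$, it improves the rate from $n^{-1/(4K-2)}$ to $n^{-1/(2K)}$.

The last result gives the value of separation in the cases where it is needed.

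**Theorem 3.** Let $\mathcal C\in\{\mathcal P,\mathcal G\}$ and suppose that its exponent satisfies $a>2$. Uniformly in $N\ge n$ and $0\le\Delta\le1/(32K)$,
$$\mathcal R(\mathcal C,\Delta)\asymp\frac{b_n}{\sqrt{n\,\omega(b_n)}},\qquad b_n=\max(\Delta,\rho_n).$$
For noncritical $\kappa$ this is $\min\{n^{-1/a},\,n^{-1/2}\Delta^{1-a/2}\}$. The lower bound holds even when the intercepts themselves are $\Delta$-separated.

For $a>2$, any fixed positive separation restores the parametric rate, and no vanishing separation does. Together with Theorem 2, this gives error $O(n^{-1/2})$ at fixed separation for every $\kappa$ and every gate in $\mathcal G$.

## 5 Related Methods

### 5.1 Smooth Mixtures

Comparing mixing measures through moments and polynomial interpolation is the approach of Wu and Yang (2020). Our lower bounds use moment matching, as do theirs and those of Heinrich and Kahn (2018).

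Liu et al. (2022) showed, for deterministic super-resolution, that several well-conditioned weightings of $K$ point sources improve the resolution exponent from $1/(2K-1)$ to $1/K$. The same mechanism underlies our two values of $d(m)$.

For Gaussian experts, rates appear in Ho et al. (2022) and H. Nguyen et al. (2023). H. Nguyen et al. (2026) give separation-dependent rates for Gaussian mixtures. Edges play no part in these results.

### 5.2 Nonregular Densities

For one location parameter, the exponent $\kappa$ at an endpoint and the exponent $2\kappa-1$ at a cusp on a positive background are classical (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). There they stop affecting the rate once they exceed two. Our theorems show how they continue to matter for colliding components, and which of them governs the worst case.

Kernels with slowly decaying Fourier transforms are known to permit polynomial guarantees with exponents free of $K$ (X. Nguyen, 2013; Kalavasis et al., 2026). To our knowledge, the exact rate in Theorem 2 is new even for univariate location mixtures. Moving the inversion contour to avoid zeros of the error transform, as in Lemma 1, is a technique used by Belomestny and Goldenshluger (2021).

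## 6 Discussion

Our lower bounds apply to the model of KMB, since a common known error law is a special case of it. Our upper bounds are restricted to Assumption 1. They do not cover expert-specific or unknown error scales. In that setting one wide expert can cover both edges of a narrow group, so the exponent may change.

We have also kept $K$ and $p$ fixed. Algorithm 1 uses the constants that define the class, and we make no claim about its computational efficiency.

## Appendix

### A. Construction of the Statistics

**Proof of Lemma 1.** Let $U=\epsilon+1$ have density $f_+$ on $(0,2)$, and let $F(z)=\mathrm E\,e^{-zU}$. We first show that, for some constant $A\ge1$,
$$|F(z)|\gtrsim|z|^{-\kappa}\qquad\text{whenever }\operatorname{Re}z\ge A.\tag{9}$$

Let $v$ be smooth on $[0,\infty)$, and suppose that it and all its derivatives decay exponentially. For $\gamma>0$ and $|w|\ge1$,
$$\Big|\int_0^\infty e^{wu}u^{\gamma-1}v(u)\,du\Big|\lesssim|w|^{-\gamma}\sup_{u\in\operatorname{supp}v}|e^{wu}|,$$
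whenever the supremum is finite. To see this, split the integral by a smooth cutoff at $u\asymp1/|w|$. Bound the inner part directly. Integrate the outer part by parts $k>\gamma$ times, noting that the $k$th derivative of its amplitude has $L^1$ norm $O(|w|^{k-\gamma})$.

By a symmetric partition of unity,
$$f_+(u)=u^{\kappa-1}v(u)+(2-u)^{\kappa-1}v(2-u),$$
where $v$ is smooth, vanishes beyond $3/2$, and has $v(0)>0$. In the first term, write $v(u)=v(0)e^{-u}+u\tilde v(u)$. The preceding estimate gives
$$F(z)=v(0)\Gamma(\kappa)(z+1)^{-\kappa}+O(|z|^{-\kappa-1})+O\big(e^{-\operatorname{Re}z/2}|z|^{-\kappa}\big),$$
which proves (9).

Put $\lambda=AC_0/W\ge A$, $z=\lambda+is$ and $\Psi(z)=\int e^{zt}\varphi(t/D)\,dt$. Since $\lambda D\lesssim1$, integration by parts and (9) give
$$|\Psi(z)/F(z)|\lesssim|z|^\kappa D\,(1+D|z|)^{-\kappa-2}.\tag{10}$$
Define the real functions
$$G(y)=\frac1{2\pi}\int e^{-isy}\,\frac{\Psi(z)}{F(z)}\,ds,\qquad g(y)=e^{-\lambda(y+1)}G(y+1).$$
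Fubini's theorem and Fourier inversion give $\mathrm E\,g(t+\epsilon)=\varphi(t/D)$. By (10) and Plancherel's identity, for $t\ge-C_0W$,
$$\|G\|_\infty\lesssim D^{-\kappa},\qquad\|G\|_2^2\lesssim D^{1-2\kappa},\qquad|g(t+\epsilon)|\lesssim e^{-\lambda U}|G(t+U)|.\tag{11}$$

If $\kappa\ge1$, then $e^{-2\lambda u}f_+(u)\lesssim W^{\kappa-1}$. Hence
$$\mathrm E\,g(t+\epsilon)^2\lesssim W^{\kappa-1}\|G\|_2^2\lesssim V(D,W).\tag{12}$$
If $\kappa<1$, the points within $D$ of an endpoint have probability $O(D^\kappa)$, and $f_+\lesssim D^{\kappa-1}$ elsewhere. The second moment is therefore
$$\lesssim D^\kappa\|G\|_\infty^2+D^{\kappa-1}\|G\|_2^2\lesssim D^{-\kappa}=V(D,W).\qquad∎$$

The next lemma supplies the logarithmic gains.

**Lemma 5.** Let $\kappa\ge1$ and $\bar g=J^{-1}\sum_{i=0}^{J-1}2^{ir}g_{\varphi,2^iD,W_i}$. In each of the following cases, $\mathrm E\,\bar g(t+\epsilon)^2\lesssim V(D,W)/J$ for $t\ge-C_0W$:

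1. $2r\le\kappa$, $W=D$ and $W_i=2^iD\le C_0$.
2. $2r\le2\kappa-1$ and $W_i=W\in[2^JD,C_0]$.

*Proof.* In case 1, let $\psi(x)=x^{\kappa/2}e^{-AC_0x}$. By (11),
$$|\bar g(t+\epsilon)|\lesssim J^{-1}(DU)^{-\kappa/2}\sum_i\psi\big(U/(2^iD)\big).$$
The dyadic sum is uniformly bounded, so its square is at most a constant times itself. Since $f_+(u)\lesssim u^{\kappa-1}$, the second moment is
$$\lesssim J^{-2}D^{-\kappa}\sum_i\int_0^\infty\psi\big(u/(2^iD)\big)\frac{du}u\lesssim\frac{D^{-\kappa}}J.$$

In case 2, all terms use the same $\lambda$, so the first inequality in (12) applies to the corresponding average $\bar G$. Now let $\psi(x)=x^{\kappa+1/2}(1+x)^{-\kappa-2}$. By (10), the Fourier transform of $\bar G$ is bounded by a constant times
$$J^{-1}D^{1/2-\kappa}|z|^{-1/2}\sum_i\psi(2^iD|z|).$$
The dyadic sum is again bounded. Also $\psi(x)/x\le(1+x)^{-2}$, so $\int\psi(2^iD|z|)|z|^{-1}ds\lesssim1$. Therefore $\|\bar G\|_2^2\lesssim D^{1-2\kappa}/J$. ∎

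**Proof of Lemma 2.** Choose a large cube with probability at least $1-1/(8L)$ under every allowed covariate law. Uniformly over unit vectors $v\in\mathbb R^{p+1}$, its intersection with $\{|v^T\bar x|\le2/B\}$ has volume tending to zero as $B\to\infty$. Indeed, the intersection is empty if the last $p$ coordinates of $v$ are small, and otherwise it lies in a slab of width $O(1/B)$.

Tile the large cube by cubes of diameter at most $1/B$. Every cube that is not good for $S$ lies in one of at most $9K^2$ such intersections. The covariate densities are uniformly bounded, so a large $B$ makes their total probability at most $1/(8L)$. ∎

### B. Proof of Lemma 3

Let $\zeta=(w_j,\mu_j,\Sigma_j)_{j\le K}$, and let $\phi_j$ be the density of $N(\mu_j,\Sigma_j)$. For a polynomial $q$, let $\|q\|$ be its largest absolute coefficient. Write $\|H\|_Q=\max_{|\alpha|\le M_0}|\int_Qx^\alpha H(x)\,dx|$.

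**Lemma 6.** For a sufficiently large constant $M_0$, the following hold for all $Q\in\mathcal Q$, all $\zeta,\zeta'$ allowed by Assumption 2, and all polynomials $q_j$ of degree at most $K$:
$$\max_j\|q_j\|\lesssim\Big\|\sum_jq_j\phi_j\Big\|_Q,\qquad \min_\sigma\|\zeta-\sigma\zeta'\|\lesssim\Big\|\sum_j(w_j\phi_j-w_j'\phi_j')\Big\|_Q.$$
Here $\sigma$ permutes the cluster labels.

*Proof.* Distinct Gaussian densities are linearly independent over the polynomials. On a generic line through the origin, their logarithms differ by nonconstant quadratics, so one nonzero term dominates at infinity. A combination whose moments on $Q$ all vanish is zero on $Q$, and hence everywhere by analyticity. Its polynomial coefficients must therefore vanish.

Suppose that the first inequality fails for all choices of $M_0$ and the constant. Normalize $\max_j\|q_j\|=1$ and pass to a convergent subsequence. The limit contradicts the independence just proved.

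If the second inequality fails, there are optimally labeled sequences $\zeta_i\ne\zeta_i'$ for which every fixed moment difference is $o(\|\zeta_i-\zeta_i'\|)$. Independence and compactness force $\|\zeta_i-\zeta_i'\|\to0$. Along a subsequence, $\zeta_i$ converges and the normalized differences converge to a unit vector $\dot\zeta$. The derivative of the mixture density in this direction is $\sum_jq_j\phi_j$ with quadratic $q_j$, and all its moments on $Q$ vanish. Hence every $q_j$ is zero. Its quadratic, linear and constant terms give in turn $\dot\Sigma_j=0$, $\dot\mu_j=0$ and $\dot w_j=0$, a contradiction. ∎

Now take $P,P'\in\mathcal N$ with $\ell(\theta,\theta')>h$. Once $(Q,\xi_*)$ is chosen, fix any admissible $D$. Let $\eta_0$ be the largest difference between the means of the statistics (4). Put $s_l=t_l(x)/D$ and $s_l'=t_l'(x)/D$.

**The class $\mathcal P$.** Choose $Q$ good for $\xi\cup\theta\cup\theta'$. Relabel the clusters and experts of $P'$ together so that $\|\zeta-\zeta'\|$ is minimal. Choose $k$ and $\xi_*$ as follows.

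- If $\Delta\le8h$, take $k$ with $\|\theta_k-\theta_k'\|>h$, and take $\xi_*$ within $2h$ of $\theta_k$.
- If $\Delta>8h$, use $h<\ell(\theta,\theta')\le4h$. Some $\theta_k'$ is at distance in $(h,4h]$ from one expert of $P$, and hence at distance at least $\Delta/2$ from the others. Take $\xi_*$ within $2h$ of $\theta_k'$.

Let $I$ and $I'$ index the near experts of the two models. By (5) and Assumption 3,
$$\mathrm E_PT_{r,\alpha}=\int_Qx^\alpha\sum_jw_j\phi_j(x)\sum_{l\in I}\pi_{l|j}\,s_l^r\,dx.$$
The inner sums are polynomials in $x$ of degree at most $K$ with bounded coefficients. Lemma 6, applied to the means of $T_\alpha$, gives $\|\zeta-\zeta'\|\lesssim\eta_0$. We may thus replace $\zeta'$ by $\zeta$ in $\mathrm E_{P'}T_{r,\alpha}$ at cost $O(\eta_0)$. The first inequality of Lemma 6 then gives, for all $j$, all $x\in Q$ and all univariate $q$ of degree at most $m$,
$$\Big|\sum_{l\in I}\pi_{l|j}\,q(s_l)-\sum_{l\in I'}\pi'_{l|j}\,q(s_l')\Big|\lesssim\eta_0\|q\|.\tag{13}$$

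If some $j$ belongs to exactly one of $I$ and $I'$, then $q=1$ gives $\eta_0\gtrsim1-2\delta$, which suffices. So assume $I=I'$, and fix $x\in Q$. Note that $k\in I$.

By diagonal dominance, the inverse of $(\pi'_{l|j})_{j,l\in I}$ has $\ell_\infty$ operator norm at most $1/(1-2\delta)$. Applying (13) to $\Lambda(s)=\prod_{l\in I}(s-s_l)$ yields
$$\max_{l\in I}|\Lambda(s_l')|\lesssim\eta_0.\tag{14}$$

If $\Delta>8h$, then $b=\Delta$, and the goodness of $Q$ gives
$$|\Lambda(s_k')|\gtrsim(h/D)(\Delta/D)^{|I|-1}\ge(h/b)(b/D)^m,$$
as required.

If $\Delta\le8h$, let $u=|s_k-s_k'|\in[h/(BD),4B]$. Choose a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(s_k)=1$, $\psi(s_k')=0$ and $|\psi^{(i)}|\lesssim u^{-i}$ for $i\le K$. Let $q$ be its Hermite interpolant at the nodes $(s_l)_{l\in I}$, counted with multiplicity. Newton's formula gives
$$\|q\|\lesssim u^{-|I|},\qquad|\psi(s)-q(s)|\lesssim u^{-|I|}|\Lambda(s)|.$$
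By (13) with $j=k$, and by (14),
$$1-2\delta\le\sum_{l\in I}\pi_{l|k}\psi(s_l)-\sum_{l\in I}\pi'_{l|k}\psi(s_l')\lesssim\eta_0\,u^{-|I|}.$$
Hence $\eta_0\gtrsim(h/D)^m$. This suffices because $b\asymp h$.

**The class $\mathcal G$.** After exchanging the models if necessary, some $\theta_k$ is farther than $h$ from every $\theta_l'$. Since $P(Z=k)\ge1/(2L)$, Lemma 2 provides a cube $Q$, good for $\xi\cup\theta\cup\theta'$, with
$$P(Z=k,\ X\in Q)\ge\frac1{4L|\mathcal Q|}.$$
Take $\xi_*$ within $2h$ of $\theta_k$.

List the values $s_l,s_l'$ of the near experts in increasing order, breaking ties in a fixed way. The list has at most $2m$ entries, and its order is the same for all $x\in Q$. Let $q_x$ be the monic polynomial with one root at the midpoint of each consecutive pair that comes from different models. After a possible change of sign, common to all $x\in Q$, it is nonnegative at the entries from $P$ and nonpositive at those from $P'$.

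Each such pair lies weakly on one side of $s_k$. Its midpoint is therefore at least half as far from $s_k$ as either member. Every pair contains an entry from $P'$, so all roots are at distance at least $h/(2BD)$ from $s_k$. Apart from $\theta_k$ itself, at most one expert of either model is closer than $\Delta/2$ to $\theta_k$. So all roots but at most one are at distance at least $b/(4BD)$. Since $\deg q_x\le2m-1$,
$$q_x(s_k)\gtrsim(h/b)(b/D)^{2m-1}.$$

Finally, $q_x(s)$ is a polynomial in $(x,s)$ of degree at most $2m-1$ with bounded coefficients. By (5), the corresponding linear combination of the $T_{r,\alpha}$ has mean $\gtrsim(h/b)(b/D)^{2m-1}$ under $P$, and mean at most zero under $P'$. ∎

### C. Proofs of the Upper Bounds

**Proof of Lemma 4.** We must find an admissible $D$ and a bound $V_*$ on the order of the second moments such that
$$\mathcal I:=(b/D)^{2d(m)}/V_*\gtrsim\omega(b).$$
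We take $V_*=V(D,W)$, or $V(D,W)/J$ when Lemma 5 is used. In the latter case $D\lesssim2^{-J}$. Thus always $V_*\gtrsim1$, which covers the statistics $T_\alpha$.

There are at most $K-1$ nonzero distances from $\xi_*$ to pilot points. Hence, for each $u\in[2b,2L]$, one of $u,Mu,\dots,M^{K-1}u$ is admissible. Put $W_0=\max(b,R_-)$ and consider three windows.

(a) Starting from $u=2b$ gives $D\asymp b$ and $\mathcal I\gtrsim W_0^\kappa(b/W_0)^\nu$.

(b) If $R_->2M^Kb$, starting from $u=R_-/M^K$ gives $D\asymp R_-$ and $D<R_-$. Then $m=K-2$ and $\mathcal I\gtrsim W_0^\kappa(b/W_0)^{2d(K-2)}$. Otherwise $W_0\asymp b$, and (a) already gives this bound.

(c) Starting from $u=2L$ gives $D\asymp W\asymp1$ and $\mathcal I\gtrsim b^{2d(K)}$.

Since $b\le W_0\lesssim1$, we have $W_0^\kappa(b/W_0)^\gamma\gtrsim b^{\max(\kappa,\gamma)}$ for each fixed $\gamma$. The best of the three windows therefore achieves the exponent
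$$\min\big\{2d(K),\ \max\{\kappa,\min(\nu,2d(K-2))\}\big\}=a.$$
This settles the noncritical cases. It also settles the critical cases unless $b$ is smaller than a constant.

For those remaining cases, suppose that no pilot distance lies in $(D,2^JMD)$. Then the widths $2^iD$, $i<J$, all have the same near experts. Replacing $g_r$ by the average in Lemma 5 leaves the means (5) unchanged.

*Case $\kappa=2d(K)$.* If $R_+\le\sqrt b$, take $D=W=\sqrt b$ and $J=\lfloor\log_2(1/D)\rfloor$. Lemma 5(1) gives
$$\mathcal I\gtrsim(b/D)^\kappa D^\kappa J\asymp\omega(b).$$
If $R_+>\sqrt b$, starting from $u=R_+/M^K$ gives $D\asymp W\asymp R_+$ and $m\le K-1$. Then $2d(m)\le\kappa-2$, so $\mathcal I\gtrsim b^\kappa(R_+/b)^2\gtrsim\omega(b)$.

*Case $K\ge3$ and $2\kappa-1=2d(K-2)$.* Here $a=\nu>\kappa$. If $R_-\le\sqrt b$, window (a) gives $\mathcal I\gtrsim b^{\nu-(\nu-\kappa)/2}\gtrsim\omega(b)$. Otherwise $(2b,R_-)$ contains an interval $(D,2^JMD)$ free of pilot distances, with $J\asymp\log(1/b)$. Now $m=K-2$ and $W=R_-$, so Lemma 5(2) gives
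$$\mathcal I\gtrsim(b/D)^\nu\,W^\kappa(D/W)^\nu J\gtrsim\omega(b).\qquad∎$$

**Upper bounds in Theorems 1–3.** Consider a round with $n'$ fresh labels, and suppose that the true model lies in $\mathcal N$. By Lemma 4 and Chebyshev's inequality, a block of size $\lceil C/\omega_\Delta(h)\rceil$ estimates any one mean within $\eta/4$ with probability at least $3/4$. The number of statistics is bounded, and $\omega_\Delta(h)\lesssim1$. By Hoeffding's inequality, all the medians are within $\eta/4$ except with probability
$$C\exp\{-c\,n'\omega_\Delta(h)\}.$$
Outside this event, a qualifying model exists. Its means differ from the true means by less than $\eta$, so Lemma 3 shows that its loss is at most $h$. In every case, the round moves the pilot by at most $2h$.

Let $b_n=\max(\Delta,\rho_n)$ and $h^*=b_n/\sqrt{n\omega(b_n)}$. Then $\max(h^*,\Delta)\asymp b_n$, so $n\omega_\Delta(h^*)\asymp1$. Use the rounds $h_i=2^{-i}L$, up to the first index $i_*$ with $h_{i_*}\le h^*$. With $\gamma=\min(a,2)/4$, give round $i$
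$$n_i=\big\lfloor(1-2^{-\gamma})\,2^{-\gamma(i_*-i)}\,n\big\rfloor$$
labels. These sizes sum to at most $n$. By (8), $\omega_\Delta(h_i)\gtrsim2^{2\gamma(i_*-i)}\omega_\Delta(h_{i_*})$. Hence $n_i\omega_\Delta(h_i)\ge c\,2^{\gamma(i_*-i)}-C$.

The initial pilot has loss at most $L=2h_1$. If the first failure occurs in round $i$, the final loss is at most $2h_i+\sum_{i'\ge i}2h_{i'}\le6h_i$. Therefore
$$\mathrm E\,\ell(\hat\theta,\theta)\lesssim h^*\Big(1+\sum_{k\ge0}2^k\exp(-c\,2^{\gamma k})\Big)\lesssim h^*.$$
For $\Delta=0$ we have $h^*\asymp\rho_n$. For a univariate location mixture, attach independent artificial covariates satisfying Assumption 2 and report the estimated intercepts. ∎

### D. Proofs of the Lower Bounds

Fix any allowed law of $(X,\tilde Z)$, reveal $\tilde Z$, and set all slopes to zero. Let $0<b\le1/8$. We use two configurations.

- *Exposed:* $m=K$ experts move. Put $\gamma=\kappa$.
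- *Covered*, used only if $K\ge3$ and $\kappa>1$: $m=K-2$ experts move. The other two have intercepts $\pm1/2$ and fixed weights. Put $\gamma=2\kappa-1$.

**Step 1: a path with fixed moments.** The moving intercepts are $b\,s_k(\tau)$, $k\le m$, with $s_k(0)=k/(2K)$. Write $d=d(m)$. We construct smooth positions and weights, independent of $b$, such that
$$\sum_{k\le m}\pi_{k|j}(\tau)\,s_k(\tau)^r\ \text{ is constant in }\tau,\qquad 0\le r<d,\quad j\le K.\tag{15}$$

For $\mathcal P$, start from $\pi_{k|j}(0)=(1-\delta)\mathbb 1\{k=j\}+\delta/K$ and let $s_k(\tau)=s_k(0)+\tau$. For each $j$, (15) is a nonsingular Vandermonde system for the $m$ weights.

For $\mathcal G$, use the same weights in every cluster, starting from $1/K$. The map from the $2m$ weights and positions to the moments of orders $0,\dots,2m-1$ has a nonsingular, confluent Vandermonde Jacobian. By the inverse function theorem, we can increase the last moment by $\tau$ while fixing the others. Some position has nonzero derivative at $\tau=0$. Otherwise the first $m$ equations would force the derivatives of the weights to vanish too.

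In both cases there is a constant $\tau_0>0$ such that, for $0\le\tau\le\tau_0$:

- the weights are bounded below and satisfy the constraints of the class;
- the moving intercepts lie in $[0,b]$, and all intercepts are $b/(4K)$-separated;
- the Hausdorff distance between $\theta(\tau)$ and $\theta(0)$ is $\gtrsim b\tau$.

**Step 2: the Hellinger distance.** Given $\tilde Z$, the covariates are independent of $Y$ and their law does not depend on $\tau$. It thus suffices to study the density $p_\tau$ of $Y$ in each cluster. Write $H^2=\int(\sqrt{p_\tau}-\sqrt{p_0})^2$ and $u=1-|y|$. The density does not change where $u\le-2b$. In the covered configuration, $p_\tau\gtrsim1$ on $[-5/4,5/4]$. Define
$$S(b)=b^\gamma+b^{2d}\int_{b}^1u^{\gamma-1-2d}\,du.$$

On the interior region $u\ge2b$, every $t\in[0,b]$ satisfies
$$f(y-t)\asymp u^{\kappa-1},\qquad|f^{(d)}(y-t)|\lesssim u^{\kappa-1-d}.$$
Expand $s\mapsto f(y-bs)$ to order $d-1$. By (15), the Taylor polynomial contributes nothing to $\partial_\tau p_\tau$. The remainder and its derivative in $s$ are $O(b^du^{\kappa-1-d})$, and hence so is $\partial_\tau p_\tau$. Since $p_\tau\gtrsim u^{\kappa-1}$ in the exposed case and $p_\tau\gtrsim1$ in the covered case,
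$$\int_{u\ge2b}\frac{(\partial_\tau p_\tau)^2}{p_\tau}\,dy\lesssim S(b).$$
Integrating $\partial_\tau\sqrt{p_\tau}$ and applying Cauchy–Schwarz shows that this region contributes $O(\tau^2S(b))$ to $H^2$.

Now consider the edge region $|u|<2b$. In the exposed case it has probability $O(b^\kappa)$. In the covered case, $|p_\tau-p_0|\lesssim b^{\kappa-1}$ there and both densities are bounded below. In either case it contributes $O(b^\gamma)$. Thus
$$H^2\lesssim S(b).\tag{16}$$

If $\gamma>2$, we can improve the edge estimate. In this case $\kappa>1$, so $\sqrt{p_\tau(y)}$ is continuous and piecewise smooth in $\tau$, and
$$|\partial_\tau p_\tau(y)|\lesssim\sum_{k\le m}\big(f+b|f'|\big)\big(y-bs_k(\tau)\big).$$
Use $p_\tau(y)\gtrsim f(y-bs_k(\tau))$ in the exposed case and $p_\tau\gtrsim1$ in the covered case. This gives
$$\int_{|u|<2b}\frac{(\partial_\tau p_\tau)^2}{p_\tau}\,dy\lesssim b^\gamma+b^2\int_0^{3b}v^{\gamma-3}\,dv\lesssim b^\gamma.$$
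Therefore
$$H^2\lesssim\tau^2S(b)\qquad\text{if }\gamma>2.\tag{17}$$

**Step 3: testing.** We have $S(b)\asymp b^{\min(\gamma,2d)}$, with an additional factor $\log(1/b)$ exactly when $\gamma=2d$. Choose the configuration with the larger exponent. By (7) and (8), it satisfies $S(b)\asymp\omega(b)$ and $\gamma\ge a$.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two models have squared Hellinger distance at most $1/(4n)$ per observation, their $n$-sample laws are within total variation $1/2$. The minimax risk is then at least a constant times the distance between their parameters. The unlabeled sample has the same law under both models, so it does not affect this bound.

For Theorems 1 and 2, take $\tau=\tau_0$ and $b=c\rho_n$ with $c$ small. By (16), the risk is $\gtrsim\rho_n$. In the construction for $\mathcal G$, the response is independent of $X$, so the bound also holds for univariate location mixtures.

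For Theorem 3, we have $\gamma\ge a>2$. Take $b=\max(4K\Delta,\rho_n)\le1/8$, so that the intercepts are $\Delta$-separated and $n\omega(b)\gtrsim1$. For small $c$, the value $\tau=c/\sqrt{n\omega(b)}$ is at most $\tau_0$, and (17) gives $H^2\le1/(4n)$. The risk is therefore
$$\gtrsim b\tau\asymp\frac{b_n}{\sqrt{n\,\omega(b_n)}}.\qquad∎$$
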